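\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Sp}{\mathbb{S}^n_{\succeq0}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\image}{Im}
\DeclareMathOperator{\kernel}{Ker}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title{Sharp rates of epi-convergence for regularized generalized eigenvalue functions with application to topology optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized eigenvalues of a structure can jump or become infinite when some of its members vanish. Nishioka and Kanno proved that $\lambda_{\max}(A(x),B(x)+\epsilon I)$ epi-converges to $\lambda_{\max}(A(x),B(x))$ for positive semidefinite $A$ and $B$, without a rate. We determine the rate for affine $n\times n$ matrices on a polytope. The epigraphs converge at the rate $\epsilon^{1/(n+1)}$ and the optimal values at the rate $\epsilon^{1/n}$. These bounds hold for every generalized eigenvalue and come with an explicit rounding procedure. If $A$ may be indefinite and $n\ge2$, the two exponents for the maximum eigenvalue become $1/\max\{2^{n-1},n+1\}$ and $1/(2^{n-2}+1)$. All four exponents are best possible for every $n$. In topology optimization, the rate is linear for robust compliance and for eigenfrequencies under SIMP penalization, whereas a plane truss with $N$ free nodes and grouped bars can have the exact rate $\epsilon^{1/N}$.
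\end{abstract}

\section{Introduction}

In topology optimization, members of a structure are allowed to disappear, so stiffness and mass matrices may become singular \cite{BS}. Vibration, buckling and worst-case compliance are measured by generalized eigenvalues of these matrices, which can be infinite or discontinuous at singular designs \cite{AK,Ko}. Minimization of generalized eigenvalues of affine matrix functions is also a standard problem in control \cite{BE}.

Nishioka and Kanno \cite{NK} approximate $f(x)=\lambda_{\max}(A(x),B(x))$, $x\in\R^m$, by the continuous function $f^\epsilon(x)=\lambda_{\max}(A(x),B(x)+\epsilon I)$. Their main result \cite[Theorem 5 and Corollary 6]{NK} is that $f^\epsilon$ epi-converges to $f$ when both $n\times n$ matrices are positive semidefinite. It does not say how small $\epsilon$ must be. Nor does it provide a nearly optimal design, since the value of $f$ at a minimizer of $f^\epsilon$ need not tend to $\min f$.

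Distances between epigraphs \cite{AW,Ro} are the usual way to quantify epi-convergence. Bounding them here amounts to an error bound for $\alpha B(x)-A(x)\succeq0$, which is bilinear in $(x,\alpha)$ when $A,B$ are affine. Sturm's theorem \cite{St} gives the exponent $2^{1-n}$ for a fixed feasible linear matrix inequality; see \cite{NLL} for recent refinements. It gives no uniformity in $\alpha$, and it does not apply at the infeasible levels $\alpha<\min f$ that determine the error in the optimal value. Error bounds for general polynomial matrix inequalities \cite[Theorem 4.1]{DP}, \cite[Corollary 4.6]{LMNP} do apply, but give an exponent smaller than $12^{-mn}$. We are not aware of earlier sharp rates for this problem.

This paper proves the following.
\begin{itemize}
\item For affine $A,B$ on a polytope and $n\ge2$, the errors are $O(\epsilon^{1/p})$ with $p$ as in the table (Theorems \ref{t:psd} and \ref{t:ind}). No entry can be decreased for any $n$, and none depends on the number of variables.
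\begin{center}
\begin{tabular}{l|cc}
 & epigraphs & optimal values\\ \hline
$A\succeq0$, $B\succeq0$ & $n+1$ & $n$\\
$A$ symmetric, $B\succeq0$ & $\max\{2^{n-1},n+1\}$ & $2^{n-2}+1$
\end{tabular}
\end{center}
The case $B=0$ of the second row recovers Sturm's worst-case exponent.
\item In the semidefinite setting of \cite{NK}, more is true.
\begin{itemize}
\item The bounds hold for all generalized eigenvalues simultaneously.
\item One may take for $p$ the length of the longest chain of subspaces $\image A(x)$.
\item A design with the stated accuracy is obtained by deleting small variables.
\end{itemize}
\item The rate is linear for robust compliance and for eigenfrequency optimization with the SIMP method. For trusses with $N$ free nodes and lumped masses it is $\epsilon^{1/N}$, and this is attained when bars may share a design variable.
\end{itemize}

\section{Notation and preliminaries}

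\subsection{Notation}

We write $\Sn$ for the symmetric $n\times n$ matrices, $\Sp$ for the positive semidefinite ones, and $\mu_k(X)$ for the $k$-th largest ordinary eigenvalue of $X\in\Sn$. The matrix units are $E_{ij}$, and $P_U$ is the orthogonal projector onto a subspace $U$. Vectors carry the Euclidean norm, matrices the spectral norm, and product spaces the maximum of the norms. The unit simplex is $\Delta=\{x\ge0\mid\sum_jx_j=1\}$. We use $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. The notation $u\asymp v$ means $u=O(v)$ and $v=O(u)$.

\subsection{Generalized eigenvalues and epi-convergence}

Extending a definition of Achtziger and Ko\v{c}vara \cite{AK}, Nishioka and Kanno define $\lambda_{\max}(X,Y)$ for all $X,Y\in\Sp$ and show \cite[Theorem 4]{NK} that
\begin{equation}\label{e:max}
\lambda_{\max}(X,Y)=\inf\{\alpha\ge0\mid\alpha Y-X\succeq0\}.
\end{equation}

The epigraph of $f:S\to[0,\infty]$ is $\epi f=\{(x,\alpha)\in S\times\R\mid f(x)\le\alpha\}$. Epi-convergence means Painlev\'e--Kuratowski convergence of epigraphs \cite{RW}. For $f^\epsilon\le f$ and $\rho>0$ we measure it by
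\[
d_\rho(f^\epsilon,f)=\sup\{\dist((x,\alpha),\epi f)\mid x\in S,\ f^\epsilon(x)\le\alpha\le\rho\},
\]
with value $0$ if the set is empty. Since $\epi f\subseteq\epi f^\epsilon$, this quantity bounds the truncated Hausdorff distance of \cite{AW,Ro}, and $d_\infty$ is the Hausdorff distance.

\subsection{Two classical tools}

\begin{prp}[Stewart \cite{Ste}, Todd \cite{To}]\label{p:st}
If $G$ has full column rank, then $\|(G^\top DG)^{-1}G^\top D\|$ is bounded uniformly over all positive definite diagonal matrices $D$.
\end{prp}

\begin{prp}[Semialgebraic choice and Puiseux expansion, see \cite{BCR,vdD}]\label{p:sa}
Let $\Gamma\subseteq(0,\epsilon_0)\times\R^d$ be a bounded semialgebraic set with a nonempty fiber over each $\epsilon\in(0,\epsilon_0)$. Then there are an integer $e\ge1$ and a convergent power series $y(t)$ such that $(t^e,y(t))\in\Gamma$ for all small $t>0$.
\end{prp}

\section{General results}

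\subsection{Extended definition}

We first extend \eqref{e:max} to every eigenvalue and to indefinite $X$.

\begin{dfn}
For $X\in\Sn$, $Y\in\Sp$ and $1\le k\le n$, let
\[
\lambda_k(X,Y)=\inf\{\alpha\ge0\mid\mu_k(X-\alpha Y)\le0\}.
\]
Given $A:S\to\Sn$ and $B:S\to\Sp$, put
\[
f_k(x)=\lambda_k(A(x),B(x)),\qquad f_k^\epsilon(x)=\lambda_k(A(x),B(x)+\epsilon I),
\]
and abbreviate $f=f_1$ and $f^\epsilon=f_1^\epsilon$.
\end{dfn}

For $Y\succ0$, Sylvester's law of inertia gives $\lambda_k(X,Y)=\max\{0,\mu_k(Y^{-1/2}XY^{-1/2})\}$, the positive part of the usual $k$-th generalized eigenvalue. Since $\mu_k(X-\alpha Y)$ is continuous and nonincreasing in $\alpha$, for $\alpha,\epsilon\ge0$ we have
\begin{equation}\label{e:level}
\lambda_k(X,Y+\epsilon I)\le\alpha\iff\mu_k(X-\alpha Y)\le\alpha\epsilon .
\end{equation}
The monotonicity argument of \cite{NK} carries over to this setting.

\begin{prp}\label{p:epi}
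If $S$ is closed and $A,B$ are continuous, then $f_k^\epsilon$ is continuous for $\epsilon>0$ and epi-converges to $f_k$ as $\epsilon\to0$. If the variable is the pair $(X,Y)$ itself, in $\Sn\times\Sp$ or in $\Sp\times\Sp$, then $d_\infty(f_k^\epsilon,f_k)=\epsilon$.
\end{prp}
\begin{proof}
Continuity follows from the formula for $Y\succ0$. By \eqref{e:level}, the closed sets $\epi f_k^\epsilon$ decrease to $\epi f_k$, so they converge to it.

For matrix variables, the shift $Y\mapsto Y+\epsilon I$ maps $\epi f_k^\epsilon$ into $\epi f_k$, so $d_\infty\le\epsilon$. Conversely, let $r<\epsilon$ and consider $(\alpha\epsilon I,0,\alpha)\in\epi f^\epsilon_k$. Every $(X',Y',\alpha')$ within distance $r$ satisfies $X'-\alpha'Y'\succeq(\alpha\epsilon-r-(\alpha+r)r)I$. For large $\alpha$ this is positive definite, so $d_\infty\ge r$.
\end{proof}

For composite functions, the shift of $B(x)$ by $\epsilon I$ usually cannot be produced by changing $x$, and the convergence can be much slower.

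\subsection{Positive semidefinite matrices}

The next lemma replaces a perturbation in all directions by one inside the image of the first matrix. It rests on Proposition \ref{p:st}; the version of that bound for sums of semidefinite matrices is due to Forsgren and Sporre \cite{FS}.

\begin{lem}\label{l:transfer}
Let $B_1,\dots,B_N\in\Sp$ and let $U\subseteq\R^n$ be a subspace. There is $\chi>0$ such that
\[
\mu_k(X-Y)\le\tau\implies\mu_k(X-\chi\tau P_U-Y)\le0
\]
for all $k$, all $\tau\ge0$, all $X\in\Sn$ with $\image X\subseteq U$, and all $Y=\sum_jb_jB_j$ with $b\ge0$.
\end{lem}
\begin{proof}
Stacking the matrices $B_j^{1/2}$ into a matrix $R$, we have $Y=R^\top DR$, where $D$ is diagonal with entries $b_j$. Let the columns of $Z$ form a basis of a complement of $U^\perp\cap\kernel R$ in $U^\perp$. Then $G=RZ$ has full column rank. For $b>0$ put
\[
H=P_U-Z(G^\top DG)^{-1}G^\top DRP_U,
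\]
with $H=P_U$ if the complement is trivial. We have $Z^\top YH=0$, and $v^\top YH=0$ for $v\in\kernel R$. Together with Proposition \ref{p:st}, this gives
\[
P_UH=P_U,\qquad HP_U=H,\qquad\image(YH)\subseteq U,\qquad\|H\|^2\le\chi,
\]
with $\chi$ independent of $b$. Passing to a convergent subsequence yields such an $H$ for every $b\ge0$.

These properties imply $H^\top XH=X$ and $H^\top H\preceq\chi P_U$. They also imply $(I-H)^\top YH=0$, so $Y=H^\top YH+(I-H)^\top Y(I-H)\succeq H^\top YH$. Hence
\[
X-\chi\tau P_U-Y\preceq H^\top(X-Y-\tau I)H.
\]
If $X-Y-\tau I$ has fewer than $k$ positive eigenvalues, so do both sides.
\end{proof}

For a finite family $A_j,B_j\in\Sp$ we use three constants. Let $\beta=1+\sum_j\|B_j\|$. For an index set $J$ put $U_J=\image\sum_{j\in J}A_j$. Choose $\sigma>0$ with $\sum_{j\in J}A_j\succeq\sigma P_{U_J}$ for all $J$, and choose $\chi$ so that Lemma \ref{l:transfer} holds for every $U_J$.

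\begin{thm}\label{t:psd}
Let $S$ be a nonempty polytope or $\R^m_{\ge0}$, and let $A,B:S\to\Sp$ be affine. Let $\ell$ be the largest integer for which there are $x^1,\dots,x^\ell\in S$ with $\image A(x^1)\subsetneq\dots\subsetneq\image A(x^\ell)$; thus $\ell\le n+1$. There is $C>0$ such that, for every $x\in S$ and $\epsilon\in(0,1]$, some $\hat x\in S$ satisfies
\begin{equation}\label{e:round}
\|\hat x-x\|\le C\epsilon^{1/\ell},\qquad
\frac1{f_k(\hat x)}\ge\frac1{f_k^\epsilon(x)}-C\epsilon^{1/\ell}\quad(k=1,\dots,n).
\end{equation}
Consequently, $d_\rho(f_k^\epsilon,f_k)=O(\epsilon^{1/\ell})$ for every finite $\rho$. If $0<\inf f_k<\infty$, then $\ell\le n-k+1$ and
\begin{equation}\label{e:val}
0\le\inf f_k-\inf f_k^\epsilon\le C(\inf f_k)^2\epsilon^{1/\ell}.
\end{equation}
\end{thm}

The proof sorts the variables into layers by magnitude, a device familiar from \cite{VY}, and cuts below a layer that does not enlarge the image of $A$.

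\begin{proof}
We represent $x$ by weights $w\in\R^N_{\ge0}$. For a polytope, $w$ consists of the coefficients of $x$ as a convex combination of the vertices. For the orthant, $w=(x,1)$. In both cases $\max_jw_j\ge1/N$ and
\[
A(x)=\sum_jw_jA_j,\qquad B(x)=\sum_jw_jB_j
\]
with fixed $A_j,B_j\in\Sp$.

Put $\eta=\epsilon^{1/\ell}$ and $J_i=\{j\mid w_j\ge\eta^i/N\}$ for $0\le i\le\ell$. Setting the weights outside $J_i$ to zero, and normalizing in the polytope case, gives a point of $S$ at which $A$ has image $U_{J_i}$. These $\ell+1$ subspaces are nested, so $U_{J_i}=U_{J_{i+1}}=:U$ for some $i<\ell$. Let $\hat x$ be the point obtained from $J_{i+1}$. The deleted weights sum to at most $\eta^{i+1}\le\eta$, which proves the first part of \eqref{e:round}.

Let $\hat A=\sum_{j\in J_{i+1}}w_jA_j$ and $\hat B=\sum_{j\in J_{i+1}}w_jB_j$, so that $f_k(\hat x)=\lambda_k(\hat A,\hat B)$. We have $\image\hat A=U$ and, since $\epsilon\le\eta^{i+1}$,
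\[
\frac{\sigma\eta^i}{N}P_U\preceq\hat A\preceq A(x),\qquad B(x)+\epsilon I\preceq\hat B+\beta\eta^{i+1}I .
\]
For $\alpha=f^\epsilon_k(x)$ it follows that $\mu_k(\hat A-\alpha\hat B)\le\alpha\beta\eta^{i+1}$. Lemma \ref{l:transfer} and the lower bound on $\hat A$ give, for $C\ge\chi\beta N/\sigma$,
\[
\mu_k\bigl((1-C\alpha\eta)\hat A-\alpha\hat B\bigr)\le\mu_k\bigl(\hat A-\chi\alpha\beta\eta^{i+1}P_U-\alpha\hat B\bigr)\le0 .
\]
If $C\alpha\eta<1$, this says $f_k(\hat x)\le\alpha/(1-C\alpha\eta)$, which is the second part of \eqref{e:round}. If $C\alpha\eta\ge1$, that part is trivial.

When $\alpha\le\rho$ and $C\rho\eta\le1/2$, we get $f_k(\hat x)\le\alpha+2C\rho^2\eta$, which bounds $d_\rho$. Taking suprema in \eqref{e:round} gives $1/\inf f_k\ge1/\inf f_k^\epsilon-C\eta$, and \eqref{e:val} follows. Finally, if $\inf f_k>0$, then every $A(x)$ has rank at least $k$, so $\ell\le n-k+1$.
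\end{proof}

\subsection{Indefinite matrices}

We now drop the assumption $A\succeq0$, which fails, for example, for geometric stiffness matrices. Put
\[
p_n=\max\{2^{n-1},n+1\},\qquad q_1=1,\qquad q_n=2^{n-2}+1\quad(n\ge2).
\]

\begin{thm}\label{t:ind}
Let $S$ be a polytope, let $A:S\to\Sn$ and $B:S\to\Sp$ be affine, and suppose that $f$ is finite somewhere. Then, for every finite $\rho$,
\[
d_\rho(f^\epsilon,f)=O(\epsilon^{1/p_n}),\qquad 0\le\min f-\min f^\epsilon=O(\epsilon^{1/q_n}).
\]
\end{thm}

The proof follows a curve of worst points and removes directions one at a time, in the spirit of facial reduction \cite{BW,St}. The additional difficulty is that $\alpha$ moves along the curve. We handle it by truncating and averaging the curve.

\subsubsection{Power series}

All series below converge near $0$, and inequalities between them are meant for small $t>0$. For $y(t)=\sum_iy^{(i)}t^i$, let $\ord y$ be the least $i$ with $y^{(i)}\ne0$, with $\ord0=\infty$. Define
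\[
[y]_r=\sum_{i<r}y^{(i)}t^i,\qquad
\overline y(t)=3\int_0^{1/3}y(ut)\,du=\sum_i\omega_iy^{(i)}t^i,\qquad\omega_i=\frac{3^{-i}}{i+1}.
\]
Both operations commute with constant linear maps. They preserve nonnegativity of scalar series, because the sign is that of the leading coefficient. Averaging also preserves the order.

\begin{lem}\label{l:flag}
Let $T(t)\succ0$ be a power series in $\Sn$. There are integers $s_1\ge\dots\ge s_n\ge0$, a constant $c>0$, and an orthonormal basis independent of $t$, in which
\[
\ord T_{ii}=s_i,\qquad\overline T\succeq c\diag(t^{s_1},\dots,t^{s_n}).
\]
\end{lem}
\begin{proof}
For integers $s\ge0$, the sets $F_s=\{v\mid v^\top T(t)v=O(t^s)\}$ are subspaces by the Cauchy--Schwarz inequality. They decrease from $\R^n$ to $\{0\}$. Choose an orthonormal basis such that each $F_s$ is spanned by an initial segment, and put $s_i=\ord T_{ii}$.

Let $D(t)=\diag(t^{s_i/2})$. Since $\ord T_{ij}\ge(s_i+s_j)/2$, the matrix $D(t)^{-1}T(t)D(t)^{-1}$ has a limit $H\succeq0$ as $t\to0$. Therefore
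\[
D(t)^{-1}\overline T(t)D(t)^{-1}\to3\int_0^{1/3}D(u)HD(u)\,du ,
\]
and it suffices to show that this limit is nonsingular. If $v$ is in its kernel, then $HD(u)v=0$ for all $u\in(0,1/3)$. Write $v=\sum_sv^s$, where $v^s$ is supported on the coordinates with $s_i=s$. The functions $u^{s/2}$ are linearly independent, so $Hv^s=0$ for each $s$. Thus $(v^s)^\top Tv^s=o(t^s)$, that is, $v^s\in F_{s+1}$. As $v^s$ is also orthogonal to $F_{s+1}$, it vanishes.
\end{proof}

\subsubsection{Curves of approximately feasible points}

Composing with the linear map from a simplex onto $S$ given by the vertices, we may assume that $S=\Delta$ and
\[
A(x)=\sum_jx_jA_j,\qquad B(x)=\sum_jx_jB_j,\qquad B_j\succeq0.
\]
We extend $A$ and $B$ linearly to all vectors. Consider an integer $e\ge1$ and power series $x=x(t)\in\Delta$ and $\alpha=\alpha(t)$ with
\begin{equation}\label{e:curve}
f^{t^e}(x(t))\le\alpha(t)\le\rho .
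\end{equation}
After replacing $t$ by $t^2$, we may assume that only even powers of $t$ occur, including $t^e$.

Let $h$ be the supremum of all $r\ge0$ with $\dist((x,\alpha),\epi f)=O(t^r)$. To prove $r\le h$ for some $r>0$, it is enough to find $z(t)$ with
\begin{equation}\label{e:repair}
z\ge0,\qquad z-x=O(t^r),\qquad\alpha B(z)-A(z)\succeq0,
\end{equation}
since normalizing $z$ to lie in $\Delta$ moves it by $O(t^r)$.

Put $\alpha_0=\alpha(0)$, $\delta=|\alpha-\alpha_0|$, $L=\alpha_0B-A$ and $L_t=\alpha(t)B-A$. By \eqref{e:curve} we have $L_t(x)\succeq-\rho t^eI$, so
\begin{equation}\label{e:T}
T:=L_t(x)+\delta B(x)+(\rho+1)t^eI\succeq\delta B(x)+t^eI .
\end{equation}
We work in the basis given by Lemma \ref{l:flag} for this $T$; the $s_i$ are even. For $0\le k\le n$, let $\cZ_k$ be the space of symmetric matrices whose first $k$ rows vanish, and let $I_k=\{j\mid B_j\in\cZ_k\}$. A matrix in $\cZ_k$ is determined by its trailing block of size $n-k$. From \eqref{e:T} we obtain
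\begin{equation}\label{e:orders}
s_1\le e,\qquad\ord L(x)_{ii'}\ge\frac{s_i+s_{i'}}2,\qquad\delta x_j=O(t^{s_k})\quad(j\notin I_k).
\end{equation}
For the second claim, $L(x)$ is a linear combination of $T$, $\delta B(x)$ and $t^eI$, all of which lie between $0$ and $T$. For the third, $B_j\notin\cZ_k$ has $(B_j)_{ii}>0$ for some $i\le k$, and $\delta x_j(B_j)_{ii}\le T_{ii}$.

\begin{lem}\label{l:below}
Suppose $\alpha(t)<\alpha_0$. Put $g=\ord\delta$, $s_{n+1}=0$, $r_0=e$ and
\[
r_k=\min\{(s_k+s_n)/2,\ s_k-g\}\quad(1\le k\le n).
\]
If $r_k>s_{k+1}$ for some $k\in\{0,\dots,n\}$, then $\min f<\alpha_0$ and $r_k\le h$.
\end{lem}
\begin{proof}
Note that $\alpha_0>0$ and $0<r_k\le e$. Let $z=[x]_{r_k}$, which is nonnegative and nonzero. By \eqref{e:orders}, $L(z)$ and $B(z)$ lie in $\cZ_k$. If $k=n$, then $A(z)=B(z)=0$, and both claims follow.

Let $k<n$. Here $T=L(x)+(\rho+1)t^eI$, so $L(\overline z)=\overline T+O(t^{r_k})$. By Lemma \ref{l:flag} and $r_k>s_{k+1}$, the trailing block of $L(\overline z)$ is positive definite. Fix one small $t_0>0$ and put $y=\overline z(t_0)$. Then $y\ge0$, $y\ne0$, and $L(y),B(y)\in\cZ_k$. Hence $L(y)\succeq c'B(y)$ for some $c'>0$, which shows $\min f<\alpha_0$.

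It also follows that $L_t(y)\succeq L(y)/2$. Moreover, $L_t(z)$ lies in $\cZ_k$ and equals $L_t(x)+O(t^{r_k})$, so $L_t(z)\succeq-Ct^{r_k}I$. For a large constant $\Lambda$, the point $z+\Lambda t^{r_k}y$ therefore satisfies \eqref{e:repair} with $r=r_k$.
\end{proof}

\begin{lem}\label{l:above}
Suppose $\alpha(t)\ge\alpha_0$. Then $e\le2^{n-1}h$.
\end{lem}
\begin{proof}
Assume $h<\infty$. Now $L_t=L+\delta B$ and $T=L(x)+2\delta B(x)+(\rho+1)t^eI$. In this proof, put $r_0=e$, $r_k=s_k/2$ for $1\le k<n$, and $a=r_{n-1}$, so that $a\le r_k\le e$. Define
\[
L_t^k(z)=L(z)+\delta\sum_{j\in I_k}z_jB_j .
\]
For $z\ge0$ we have $L_t(z)\succeq L_t^k(z)$. By \eqref{e:orders}, the series $y=x$ satisfies
\begin{equation}\label{e:trunc}
L_t^k([y]_{r_k})\in\cZ_k,\qquad L_t^k([y]_{r_k})=L_t(y)+O(t^{r_k})\qquad(0\le k<n).
\end{equation}
Also, $L(x^{(i)})$ is a multiple of $E_{nn}$ for each $i<a$. If all these matrices vanish, put $\xi=0$. Otherwise let $\xi$ be a real multiple of some $x^{(i)}$, $i<a$, with $L(\xi)=E_{nn}$. In either case, $\xi_j\ne0$ only if $\ord x_j<a$.

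\emph{Step 1: $a\le h$.} We may assume $a>0$. For any constant $\Lambda$, the point $z=[x]_a+\Lambda t^a\xi$ is nonnegative and $z-x=O(t^a)$. If $\xi=0$, then $L_t(z)=\delta B(z)\succeq0$. Otherwise, by \eqref{e:trunc}, $L_t^{n-1}([x]_a)$ is a multiple of $E_{nn}$ with coefficient at least $-Ct^a$, while $L_t^{n-1}(\xi)=(1+o(1))E_{nn}$. So $L_t(z)\succeq0$ for large $\Lambda$. This proves $a\le h$, which is the lemma when $n=1$. From now on, $n\ge2$.

\emph{Step 2: a nearby curve with a margin.} For constants $\theta\in(0,1]$ and $\Lambda>0$, let
\[
\hat x=[x]_a+\theta(\overline x-[\overline x]_a)+\Lambda t^a\xi,\qquad\widehat T=L_t(\hat x)+(\rho+1)t^eI.
\]
Then $\hat x-x=O(t^a)$. If $x_j$ has order $i$, then $\hat x_j$ has the same order, and its leading coefficient is that of $x_j$ multiplied by $1$ if $i<a$ and by $\theta\omega_i$ if $i\ge a$. Since $\ord\delta\ge1$ and $2\omega_{i'}<\omega_i$ for $i'>i$, comparing leading coefficients gives
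\begin{equation}\label{e:lead}
0\le\hat x\le2x,\qquad\delta\hat x\ge2\theta\,\overline{\delta x}.
\end{equation}
The matrix $W=L(\hat x)-\theta L(\overline x)$ is a multiple of $E_{nn}$, and $W=0$ if $\xi=0$. With \eqref{e:orders} and \eqref{e:lead}, this shows that \eqref{e:trunc} also holds for $y=\hat x$, and that
\begin{equation}\label{e:W}
\widehat T\succeq\theta\overline T+W.
\end{equation}
We claim that, for suitable $\theta,\Lambda$ and some $\hat c>0$,
\begin{equation}\label{e:margin}
\widehat T\succeq\hat c\diag(t^{s_1},\dots,t^{s_{n-1}},t^{s_{n-1}}).
\end{equation}
If $\xi=0$, this follows from \eqref{e:W} and Lemma \ref{l:flag}.

Suppose $\xi\ne0$, so that $a>0$. Put $G=L_t(x)_{nn}+\rho t^e+t^a\ge t^a$. We have
\[
\widehat T_{nn}=L_t(x)_{nn}+O(t^a)+\Lambda(1+o(1))t^a,
\]
where the $O$-term is uniform in $\theta$ and independent of $\Lambda$. Fix $\Lambda$ so large that $\widehat T_{nn}\ge G$.

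Next we bound $\widehat T_{in}$ for $i<n$. Since $0\preceq L_t(x)+\rho t^eI\preceq T$, we have $L_t(x)_{in}=O(\sqrt{t^{s_i}G})$. Let $R(z)=\delta\sum_{j\notin I_{n-1}}z_jB_j$, so that $L_t(z)_{in}=L(z)_{in}+R(z)_{in}$. We have $0\preceq R(\hat x)\preceq2R(x)\preceq2T$, and $R(x)=O(t^{2a})=o(G)$ by \eqref{e:orders}. Hence $R(x)_{in}$ and $R(\hat x)_{in}$ are $o(\sqrt{t^{s_i}G})$. It follows that $L(x)_{in}$, and thus its average, is $O(\sqrt{t^{s_i}G})$. As $L(\hat x)_{in}=\theta L(\overline x)_{in}$, there is $C_1$ independent of $\theta$ such that, for each fixed $\theta$ and small $t$,
\[
|\widehat T_{in}|\le C_1\theta\sqrt{t^{s_i}G}.
\]
By \eqref{e:W}, the leading block of $\widehat T$ of size $n-1$ is at least $c\theta\diag(t^{s_1},\dots,t^{s_{n-1}})$. For $v\in\R^n$,
\[
2|\widehat T_{in}v_iv_n|\le\frac{c\theta}2t^{s_i}v_i^2+\frac{2C_1^2\theta}{c}Gv_n^2 .
\]
Choosing $\theta\le c/(4nC_1^2)$ gives $\widehat T\succeq\frac12\diag(c\theta t^{s_1},\dots,c\theta t^{s_{n-1}},G)$. Since $G\ge t^a\ge t^{s_{n-1}}$, this proves \eqref{e:margin}.

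\emph{Step 3: a recursion.} We show that
\begin{equation}\label{e:rec}
r_k-s_{k+1}+a\le h\qquad(0\le k\le n-2).
\end{equation}
If $r_k\le s_{k+1}$, this follows from Step 1. Otherwise, let $\nu=\Lambda't^{r_k-s_{k+1}}$ with a constant $\Lambda'>0$, and put
\[
z=(1-\nu)[x]_{r_k}+\nu[\hat x]_{r_k}\ge0.
\]
By \eqref{e:trunc}, $L_t^k(z)$ lies in $\cZ_k$ and equals $(1-\nu)L_t(x)+\nu L_t(\hat x)+O(t^{r_k})$. By \eqref{e:margin}, its trailing block is at least $(\hat c\Lambda'-C)t^{r_k}I$, with $C$ independent of $\Lambda'$. So $L_t(z)\succeq0$ for large $\Lambda'$. Since $a\le s_{k+1}$, we have $z-x=O(t^{r_k}+\nu t^a)=O(t^{r_k-s_{k+1}+a})$. This proves \eqref{e:rec}.

As $s_{k+1}=2r_{k+1}$, inequality \eqref{e:rec} reads $r_k+h-a\le2(r_{k+1}+h-a)$. Therefore
\[
e\le r_0+h-a\le2^{n-1}(r_{n-1}+h-a)=2^{n-1}h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ind}]
We start with an observation in the setting of Lemma \ref{l:below}. Suppose that $r_k\le s_{k+1}$ for all $0\le k<n$. Then $e\le s_1$, and the numbers $u_k=s_k-s_n$ satisfy $u_n=0$ and $u_k\le\max\{2u_{k+1},u_{k+1}+g\}$. Hence $u_k\le2^{n-1-k}g$ for $1\le k<n$, and so
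\begin{equation}\label{e:nogap}
e\le s_n+(q_n-1)g.
\end{equation}

\emph{Optimal values.} By Proposition \ref{p:epi} and compactness, $\min f^\epsilon$ increases to $\min f$ as $\epsilon$ decreases to $0$. We may assume that $\min f^\epsilon<\min f$ for all $\epsilon>0$. Proposition \ref{p:sa} gives a curve \eqref{e:curve}, with $\rho=\min f$, such that $\alpha(t)=\min f^{t^e}$. Then $\alpha_0=\min f$, so Lemma \ref{l:below} forces $r_k\le s_{k+1}$ for all $0\le k\le n$. For $k=n$ this says $s_n\le g$. By \eqref{e:nogap}, $e\le q_ng$. Thus $\delta=O(t^g)=O(\epsilon^{1/q_n})$ for $\epsilon=t^e$.

\emph{Epigraphs.} The function $\epsilon\mapsto d_\rho(f^\epsilon,f)$ is semialgebraic and nondecreasing, and we may assume that it is positive for all $\epsilon>0$. The supremum defining it is attained, by compactness. Proposition \ref{p:sa} gives a curve \eqref{e:curve} of maximizers along which $d_\rho$ is a nonzero power series. Thus $d_\rho\asymp t^h$, and we must show $e\le p_nh$.

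If $\alpha(t)\ge\alpha_0$, this follows from Lemma \ref{l:above}. If $\alpha(t)<\alpha_0$ and $g>h$, replace $\alpha(t)$ by the constant $\alpha_0$. This preserves \eqref{e:curve} and changes the distance by $o(t^h)$, so Lemma \ref{l:above} applies with the same $h$.

There remains the case $\alpha(t)<\alpha_0$ and $g\le h$. Lemma \ref{l:below} gives
\begin{equation}\label{e:last}
r_k\le\max\{s_{k+1},h\}\qquad(0\le k\le n).
\end{equation}
If $s_n\le h$, put $b_k=\max\{s_k,h\}$. Then $b_n=h$, and \eqref{e:last} gives $b_k\le2b_{k+1}$ for $1\le k<n$. Hence $e\le b_1\le2^{n-1}h$. If $s_n>h$, then \eqref{e:last} gives $r_k\le s_{k+1}$ for $k<n$, and $s_n\le g+h\le2h$. By \eqref{e:nogap}, $e\le(q_n+1)h$. Finally, $q_n+1=n+1$ for $n\le3$ and $q_n+1\le2^{n-1}$ for $n\ge3$, so $q_n+1\le p_n$.
\end{proof}

\subsection{Sharpness}

The following examples show that the exponents $1/(n+1)$ and $1/(n-k+1)$ in Theorem \ref{t:psd}, and $1/p_n$ and $1/q_n$ in Theorem \ref{t:ind}, cannot be increased for any $n$. In each of them, $\delta>0$ is a small parameter.

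\begin{exm}
This example imitates the perturbation of a Jordan block. Let
\[
A(x)=\diag(x_1,\dots,x_n),\qquad B(x)=\diag(x_1,x_2+x_1,\dots,x_n+x_{n-1}).
\]
We have $f(0)=0$. For every other $x\ge0$, the inequality $A(x)\preceq B(x)$ and the first nonzero coordinate show that $f(x)=1$. If $x_i=c\delta^{n-i}$ and $\epsilon=c\delta^n$, then $B(x)+\epsilon I\succeq(1+\delta)A(x)$, so $f^\epsilon(x)\le1/(1+\delta)$.

On $S=[0,1]^n$, taking $c=\delta$ gives $d_1(f^\epsilon,f)\ge\delta/(1+\delta)\asymp\epsilon^{1/(n+1)}$. On $S=\Delta$, the normalizing constant $c$ tends to $1$, and $\min f-\min f^\epsilon\ge\delta/(1+\delta)\asymp\epsilon^{1/n}$. For $f_k$, take the example of size $n-k+1$ on $\Delta$ and append the diagonal blocks $2I_{k-1}$ to $A$ and $I_{k-1}$ to $B$.
\end{exm}

\begin{exm}
This is a form of Sturm's example \cite{St}. Let $n\ge2$, $S=[0,1]^{n-1}$, $B=0$ and
\[
-A(x)=E_{nn}+\sum_{i=1}^{n-2}x_iE_{i+1,i+1}+\sum_{i=1}^{n-1}x_i(E_{in}+E_{ni}).
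\]
A zero diagonal entry of a semidefinite matrix forces a zero row, so $f$ is finite only at $0$. Put $x_i=\delta^{2^{n-1-i}}/n$ for $0\le i\le n-1$, and $\epsilon=x_0$. Then $\sum_{i=1}^{n-1}x_i^2/x_{i-1}<1$, so $\epsilon I-A(x)\succeq0$ by the Schur complement. Hence $f^\epsilon(x)\le1$ and $d_1(f^\epsilon,f)\ge\delta/n\asymp\epsilon^{1/2^{n-1}}$.
\end{exm}

\begin{exm}
Let $n\ge2$, $S=[0,1]^{n-1}$ and $A=B-L$, where
\[
B(x)=x_{n-1}E_{n-1,n-1}+E_{nn},\qquad
L(x)=\sum_{i=1}^{n-1}x_iE_{i+1,i+1}+\sum_{i=1}^{n-2}x_i(E_{in}+E_{ni}).
\]
If $f(x)<1$, then $L(x)\succeq cB(x)$ for some $c>0$. The first $n-2$ rows successively force $x_1=\dots=x_{n-2}=0$. The next diagonal entry forces $x_{n-1}=0$, and the last one gives $0\ge c$, a contradiction. Thus $\min f=f(0)=1$.

Now put
\[
x_i=\frac\delta n(2n\delta)^{2^{n-2-i}}\quad(0\le i\le n-2),\qquad x_{n-1}=2\delta,\qquad\epsilon=\frac{x_0}{1-\delta}.
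\]
Consider $(1-\delta)(B(x)+\epsilon I)-A(x)=L(x)-\delta B(x)+x_0I$. Its $i$-th diagonal entry is at least $x_{i-1}$ for $i\le n-2$. Row $n-1$ has no off-diagonal entries, and its diagonal entry is at least $x_{n-2}-2\delta^2=0$. The last diagonal entry is at least $\delta$. Since $\sum_{i=1}^{n-2}x_i^2/x_{i-1}=(n-2)\delta/n$, the matrix is positive semidefinite. Hence $\min f-\min f^\epsilon\ge\delta\asymp\epsilon^{1/q_n}$.
\end{exm}

\section{Robust compliance optimization}

For a stiffness matrix $K(x)$ and a constant load matrix $Q\ne0$, the robust compliance and its approximation in \cite[Section 4]{NK} are
\[
\psi(x)=\lambda_{\max}(QQ^\top,K(x)),\qquad\psi^\epsilon(x)=\lambda_{\max}(QQ^\top,K(x)+\epsilon I).
\]
The first matrix is constant, which corresponds to $\ell=1$. In this case no rounding is needed.

\begin{crl}
Let $K(x)=\sum_{j=1}^Nb_j(x)K_j$ with $K_j\in\Sp$ and arbitrary functions $b_j\ge0$. There is $C>0$ such that $0\le1/\psi^\epsilon(x)-1/\psi(x)\le C\epsilon$ for all $x$ and all $\epsilon>0$. In particular, $\inf\psi-\inf\psi^\epsilon=O(\epsilon)$ on any set where $\psi$ is finite somewhere.
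\end{crl}
\begin{proof}
Let $\alpha=\psi^\epsilon(x)>0$ and $U=\image Q$. By \eqref{e:level} and Lemma \ref{l:transfer}, $QQ^\top-\chi\alpha\epsilon P_U\preceq\alpha K(x)$. Since $\chi P_U\preceq CQQ^\top$ for some $C$, we obtain $(1-C\alpha\epsilon)QQ^\top\preceq\alpha K(x)$. Thus $1/\psi(x)\ge1/\alpha-C\epsilon$. The statement on infima follows as in \eqref{e:val}.
\end{proof}

\section{Eigenfrequency optimization}

Let $M(x)=M_0+\sum_jx_jM_j$ be the mass matrix, with $M_j\in\Sp$, and put
\[
\varphi_k(x)=\lambda_k(M(x),K(x)),\qquad\varphi_k^\epsilon(x)=\lambda_k(M(x),K(x)+\epsilon I).
\]
Then $1/\varphi_k$ is the square of the $k$-th lowest eigenfrequency. We minimize $\varphi_k$ over $S=\{x\ge0\mid l^\top x=V_0\}$, where $l>0$ and $V_0>0$, and we assume $0<\min\varphi_k<\infty$. The case $k=1$ is the problem of \cite[Section 5]{NK}.

\subsection{Trusses}

\begin{crl}\label{c:truss}
Consider a truss with $N$ free nodes, masses lumped at the nodes, and $K(x)=\sum_jx_jK_j$ with $K_j\in\Sp$. Then $\min\varphi_k-\min\varphi_k^\epsilon=O(\epsilon^{1/N})$. If $\hat x^\epsilon$ is obtained from a minimizer of $\varphi_k^\epsilon$ by deleting and rescaling bars as in the proof of Theorem \ref{t:psd}, then $\varphi_k(\hat x^\epsilon)-\min\varphi_k=O(\epsilon^{1/N})$.
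\end{crl}
\begin{proof}
The subspace $\image M(x)$ is spanned by the degrees of freedom of the free nodes that carry mass. This set of nodes is nonempty because $\varphi_k(x)>0$. Hence $\ell\le N$, and \eqref{e:round} and \eqref{e:val} apply.
\end{proof}

\subsection{The SIMP method}

The SIMP method \cite{BS} uses $K(x)=\sum_jx_j^\gamma K_j$ with $K_j\in\Sp$ and $\gamma>1$. The stiffness of an element then vanishes faster than its mass, and the rate becomes linear.

\begin{thm}
Let $\gamma>1$ and $\rho>0$. There are $\kappa,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and all $x\ge0$, the design $\hat x_j=\max\{x_j-\kappa\epsilon,0\}$ satisfies
\[
\varphi_k(\hat x)\le(1+C\epsilon)\varphi_k^\epsilon(x)\qquad\text{whenever }\varphi_k^\epsilon(x)\le\rho .
\]
Consequently, on $S$, both $d_\rho(\varphi_k^\epsilon,\varphi_k)$ and $\min\varphi_k-\min\varphi_k^\epsilon$ are $O(\epsilon)$.
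\end{thm}
\begin{proof}
Take the constants $\beta,\sigma,\chi$ of the family $M_j,K_j$, with $K_0=0$, and let $\kappa=2\rho\beta\chi/\sigma$. There is $C_1$ with $\gamma\kappa u^{\gamma-1}\le1+C_1u^\gamma$ for all $u\ge0$. By convexity, $x_j^\gamma-\hat x_j^\gamma\le\gamma\kappa\epsilon x_j^{\gamma-1}\le\epsilon+C_1\epsilon x_j^\gamma$. Therefore
\[
(1-C_1\epsilon)(K(x)+\epsilon I)\preceq K(\hat x)+\beta\epsilon I .
\]
Let $J=\{0\}\cup\{j\mid\hat x_j>0\}$, so that $\image M(\hat x)=U_J$. Then
\[
M(x)\succeq(1-\kappa\epsilon)M(\hat x)+\kappa\epsilon\sum_{j\in J}M_j\succeq(1-\kappa\epsilon)M(\hat x)+\kappa\sigma\epsilon P_{U_J}=:X.
\]
For small $\epsilon$, the number $\alpha=\varphi_k^\epsilon(x)/(1-C_1\epsilon)$ is at most $2\rho$. The two displays give $\mu_k(X-\alpha K(\hat x))\le2\rho\beta\epsilon$. By Lemma \ref{l:transfer} and the choice of $\kappa$,
\[
\mu_k\bigl((1-\kappa\epsilon)M(\hat x)-\alpha K(\hat x)\bigr)\le0.
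\]
Thus $\varphi_k(\hat x)\le\alpha/(1-\kappa\epsilon)$, which is the first claim.

If $x\in S$, then $s\hat x\in S$ for some $s\ge1$ with $s=1+O(\epsilon)$. Since $M(s\hat x)\preceq sM(\hat x)$ and $K(s\hat x)\succeq K(\hat x)$, we have $\varphi_k(s\hat x)\le s\varphi_k(\hat x)$. This bounds $d_\rho$, and taking $\rho=\min\varphi_k$ bounds the error in the optimal value.
\end{proof}

\subsection{Simple examples}

\subsubsection{Rounding is necessary}

In the two-bar example of \cite[Section 5.4.1]{NK}, $K(x)=\diag(x_1,x_2)$, $M(x)=\diag(x_1,2x_2)$ and $x_1+x_2=2$. The minimizer $x^\epsilon$ of $\varphi_1^\epsilon$ has $x_2^\epsilon>0$. Hence $\varphi_1(x^\epsilon)=2$ for all small $\epsilon$, although $\min\varphi_1=1$. So $\hat x^\epsilon$ cannot be replaced by $x^\epsilon$ in Corollary \ref{c:truss}.

\subsubsection{A staircase truss}

Let $d_i=(1,0)$ for odd $i$ and $d_i=(0,1)$ for even $i$. Take free nodes $P_1,\dots,P_N$ and a fixed node $P_{N+1}$, with $P_{i+1}=P_i+d_i$. Three bars with a common area $x_i$ join $P_i$ to $P_{i+1}$ and to supports at $P_i-d_i/2$ and $P_i+2d_{i-1}$. Young's modulus is $1$, the density is $2$, masses are lumped, and $V_0=7/2$, so that $S=\Delta$.

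Let $u_i$ and $v_i$ be the displacements of $P_i$ along $d_i$ and $d_{i-1}$. With $x_0=0$ and $v_{N+1}=0$, the quadratic forms of $K(x)$ and $M(x)$ are
\[
\sum_{i=1}^Nx_i\Bigl(2u_i^2+(v_{i+1}-u_i)^2+\tfrac12v_i^2\Bigr)\qquad\text{and}\qquad\sum_{i=1}^N\Bigl(\tfrac72x_i+x_{i-1}\Bigr)(u_i^2+v_i^2).
\]
Testing with the single displacement $v_i$, for the first $i$ with $x_i>0$, gives $\varphi_1(x)\ge7$. Equality holds at $x=(0,\dots,0,1)$, so $\min\varphi_1=7$.

For $\delta\in(0,1)$, choose $x\in\Delta$ with $x_{i-1}=\delta x_i$ for $i\ge2$, and let $\epsilon=\delta x_1/2\asymp\delta^N$. Since $2u^2+(v-u)^2\ge u^2+v^2/2$, the form of $K(x)+\epsilon I$ is at least $\frac{1+\delta}2\sum_ix_i(u_i^2+v_i^2)$. Hence
\[
\min\varphi_1^\epsilon\le\frac{7+2\delta}{1+\delta}=7-\frac{5\delta}{1+\delta}.
\]
Together with Corollary \ref{c:truss}, this shows $\min\varphi_1-\min\varphi_1^\epsilon\asymp\epsilon^{1/N}$.

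\section{Conclusion}

We have found the exact worst-case rates in the epi-convergence theorem of \cite{NK} for affine matrices on polytopes, for both epigraphs and optimal values. The reciprocal of the exponent is linear in $n$ when both matrices are positive semidefinite, and exponential in $n$ when the first may be indefinite. In the semidefinite case, a minimizer of the approximation can be rounded to a nearly optimal design for the original problem.

The constants depend on the data, and the proof of Theorem \ref{t:ind} does not estimate them. For indefinite $A$ and $k\ge2$, we have proved epi-convergence but have not determined the sharp rate.

\end{document}
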